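# Stability of One Linear Mode With a Semialgebraic Domain Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Mitsch, and Platzer verify uniform global pre-asymptotic stability (UGpAS) of switched systems with sound proof rules in differential dynamic logic. This paper shows that no effective, sound extension of those rules is complete, even for one linear differential equation with a semialgebraic evolution domain and no switching. For a fixed $52\times52$ integer matrix, the compact semialgebraic domains that yield UGpAS are not recursively enumerable. For a larger fixed matrix, the same holds for domains given by one quadratic inequality $x^\top Mx\ge1$. The proofs use Pell's equation to synchronize a clock with two oscillators through a constraint that only needs to hold at late times. A complementary theorem shows that both ingredients are necessary: for rational matrices and closed semialgebraic domains, UGpAS is decidable if the matrix is diagonalizable or its frequencies are commensurate. It is also decidable if the domain is a closed semialgebraic cone.

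## 1 Introduction

Switched systems combine simple continuous modes into dynamics whose stability can be hard to establish. Tan, Mitsch, and Platzer [17] approach this problem deductively. They specify UGpAS in differential dynamic logic (dL), derive Lyapunov proof rules from loop invariants, and handle systems beyond those rules with modified invariants and ghost switching. It is natural to ask whether enough such extensions would cover all stable systems, at least when the modes are linear.

This paper answers that question for the smallest linear instance of their state-dependent switching model:

$$\alpha_{A,Q}\equiv\big(x'=Ax\ \&\ Q\big)^*\qquad\text{// one linear mode, restricted to domain }Q$$

The program makes no switching decisions and its solutions are known in closed form. Nevertheless, its stability is undecidable.

The obstacle to proving this is that stability quantifies over *all* initial states. A domain can test whether a conserved quantity $y$ is a multiple of $\pi$ by requiring an oscillator to vanish when a clock reads $0$ and again when it reads $y$. However, a solution may start after both tests and evade them. The key insight is that two oscillators with frequencies $1$ and $\sqrt2$ retain a record of when they last vanished together. Their later near-coincidences are governed by the values of $m^2-2n^2$, and a polynomial inequality can compare those values with the clock. The test is thereby repeated forever (Section 3).

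Sections 4 and 5 establish the following results.

- *Incompleteness.* For a fixed $52\times52$ integer matrix $A$, the compact semialgebraic domains $Q$ for which $\alpha_{A,Q}$ is UGpAS are not recursively enumerable. The same holds for stability alone.
- *One quadratic inequality.* For a larger fixed matrix, domains $x^\top Mx\ge1$ suffice for the UGpAS result. Adding the mode $x'=-x$ on $x^\top Mx\le1$ gives the same result for systems whose runs can all be continued forever.
- *Decidability.* For rational $A$ and closed semialgebraic $Q$, UGpAS is decidable if $A$ is diagonalizable, if its frequencies are commensurate, or if $Q$ is a cone. No number-theoretic conjecture is needed.

The $52\times52$ matrix misses both spectral conditions by the least possible amount. It has just one nontrivial Jordan block, of size two, and its frequencies span a two-dimensional space over $\mathbb Q$. Proofs are given in Appendix A.

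## 2 Background

This section fixes the model and its specification, and states the known results used later.

### 2.1 Linear Modes as Hybrid Programs

Throughout, $A$ is a rational square matrix and $Q$ is a semialgebraic set, given by a formula of first-order real arithmetic. The *frequencies* of $A$ are the imaginary parts of its eigenvalues. They are *commensurate* if they are rational multiples of one real number.

A *run* of $\alpha_{A,Q}$ is a solution $x:[0,T]\to Q$ of $x'=Ax$. The loop also has a run of duration zero from every state, which does not affect stability.

A solution of a differential equation is *trapped* in $Q$ if it lies in $Q$ at all sufficiently large times. After a time shift, it lies in $Q$ for all $t\ge0$. The *escape problem* asks whether no solution is trapped.

### 2.2 Stability as a Property of Trapped Solutions

**Definition 1 (UGpAS [7, 17]).** A system is:

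- **stable** if for each $\varepsilon>0$ there is $\delta>0$ such that runs with $\|x(0)\|<\delta$ satisfy $\|x(t)\|<\varepsilon$ throughout;
- **pre-attractive** if for each $\varepsilon,\delta>0$ there is $T$ such that runs with $\|x(0)\|<\delta$ satisfy $\|x(t)\|<\varepsilon$ at all times $t\ge T$ at which they are defined;
- **UGpAS** if it has both properties.

Each property is expressed by a dL formula [17]. For closed domains, compactness reduces UGpAS to a statement about individual solutions.

**Lemma 2 (UGpAS for closed domains).** *For closed $Q$, the system $\alpha_{A,Q}$ is UGpAS iff both of the following hold:*

*(a) every solution of $x'=Ax$ trapped in $Q$ converges to $0$;*

*(b) no nonzero solution of $x'=-Ax$ is both trapped in $Q$ and bounded on $t\ge0$.*

### 2.3 Arithmetic and Geometry

The lower bounds use Matiyasevich's nine unknowns theorem [8]. For the halting set $\mathcal H$, there is an integer polynomial $P$ such that

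$$e\in\mathcal H\iff\exists n_1,\dots,n_9\in\mathbb N\quad P(e,n_1,\dots,n_9)=0.$$

The decision procedure uses the following standard facts.

- Real arithmetic has effective quantifier elimination, and the dimension of a fiber in a semialgebraic family is first-order definable [3, 6].
- The real exponential field is o-minimal [18], so it has definable choice and cell decomposition [6].
- A bounded semialgebraic set of dimension $k$ is covered by $O(r^{-k})$ balls of radius $r\le1$ [20].
- If the entries of $\omega\in\mathbb R^d$ are rationally independent, every forward orbit $\theta+\omega t$ is dense in the torus $\mathbb T^d$ (Kronecker's theorem).

## 3 Synchronizing Clocks With Domain Constraints

Consider a clock $\tau$, a constant $p\in[3,4]$, and two oscillators with unknown phases $a,b\in\mathbb R$:

$$s=\sin(\tau+\pi a),\qquad u=\sqrt2\,\sin(\sqrt2\,\tau+\pi b).\tag{1}$$

Both oscillators vanish at $\tau=0$ exactly when $a,b\in\mathbb Z$. The aim is to recognize this case from large values of $\tau$ alone.

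Suppose $a=b=0$. At a zero $\tau=\pi n$ of $s$, the quantity $w=2\tau u$ is of moderate size only if $\sqrt2\,n$ is very close to an integer $m$. In that case $w$ is close to $\pm\pi^2(m^2-2n^2)$. The following *gate polynomial* demands this behavior, with $p$ standing in for $\pi$:

$$G(\tau,s,u,p)=1+\tau^6s^2-\tau^3\,(256p^4-w^2)\prod_{j=-16}^{16}(w-jp^2)^2,\qquad w=2\tau u.$$

**Lemma 3 (Synchronization).** *Let $p\in[3,4]$ and let $s,u$ be given by (1).*

*i) If $p=\pi$ and $a,b\in\mathbb Z$, then $G\ge\frac12$ for all sufficiently large $\tau$.*

*ii) If $G\ge0$ at all sufficiently large zeros of $s$, then $p=\pi$ and $a,b\in\mathbb Z$.*

*iii) In all cases, $G\ge\tau^6s^2-O(\tau^3)$ as $\tau\to\infty$.*

Part ii) is the main step. At every scale, three zeros of $s$ in arithmetic progression give moderate values of $w$. Their second difference determines $p$. Their first difference yields a linear recurrence sequence that approaches the integers too quickly to be anything but integral.

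## 4 Undecidable Stability Specifications

This section uses ten synchronized clocks to encode nine integer unknowns.

### 4.1 Compact Domains

Let $y'=By$ be the following linear system in $52$ variables, where $0\le i\le9$:

$$y_0'=p'=0,\qquad \tau_i'=y_0,\qquad s_i'=c_i,\ \ c_i'=-s_i,\qquad u_i'=2v_i,\ \ v_i'=-u_i.$$

Let $T_m$ be the Chebyshev polynomial with $T_m(\cos\theta)=\cos m\theta$, and abbreviate

$$n_i=2^{i-1}(\tau_i-\tau_0)/p-\tfrac12\qquad(1\le i\le9).$$

The closed semialgebraic set $S_e$ is defined by four groups of constraints:

- **(S1)** $y_0=1$, $3\le p\le4$, and $s_i^2+c_i^2=1$, $u_i^2+2v_i^2=2$ for $0\le i\le9$;
- **(S2)** $T_{2^{i-1}}(c_0c_i+s_0s_i)=0$ for $1\le i\le9$;
- **(S3)** $n_1,\dots,n_9\ge0$ and $P(e,n_1,\dots,n_9)=0$;
- **(S4)** $G_i\ge0$ for $0\le i\le9$, where $G_i=G(\tau_i,s_i,u_i,p)$.

Groups (S1)–(S3) constrain only conserved quantities. Group (S4) ties each clock to the phase of its oscillator $s_i$, so that (S2) forces every $n_i$ to be an integer.

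**Lemma 4 (Diophantine encoding).** *Some solution of $y'=By$ is trapped in $S_e$ iff $e\in\mathcal H$.*

Reversing time and rescaling turns a trapped solution into one that emerges from the origin. Write $x_0$ for the coordinate corresponding to $y_0$, and put

$$A_1=I-B,\qquad Q_e=\{0\}\cup\{x: x_0>0,\ \|x\|^2\le x_0,\ x/x_0\in S_e\}.$$

The eigenvalues of $A_1$ are $1$, $1\pm\mathrm i$, and $1\pm\mathrm i\sqrt2$. Its nilpotent part has rank one.

**Theorem 5 (Undecidability for compact domains).** *The domain $Q_e$ is compact, semialgebraic, and computable from $e$. If $e\notin\mathcal H$, then $\alpha_{A_1,Q_e}$ is UGpAS. If $e\in\mathcal H$, then it is neither stable nor pre-attractive.*

**Corollary 6 (Incompleteness).** *Every sound proof calculus with recursively enumerable theorems fails to prove the UGpAS specification of infinitely many UGpAS systems $\alpha_{A_1,Q_e}$.*

This applies to the rules of [17] together with any further effectively checkable, sound arguments, whatever Lyapunov functions, loop invariants, or ghost modes they use.

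### 4.2 One Quadratic Inequality

The domain $Q_e$ has many constraints of high degree. With more variables, they can be merged into one quadratic constraint.

Each monomial receives its own variable, and quadratic identities express that these variables have their intended values. The error in each identity is made to oscillate, and all errors are added to a smaller main term. The sum can remain positive only if every error vanishes.

**Theorem 7 (Undecidability for one quadratic inequality).** *There are a fixed integer matrix $A_2$, with frequencies in $\mathbb Z+\sqrt2\,\mathbb Z$, and symmetric integer matrices $M_e$ computable from $e$, such that the following are equivalent:*

*i) $e\notin\mathcal H$;*

*ii) no solution of $x'=A_2x$ is trapped in $x^\top M_ex\ge1$;*

*iii) $(x'=A_2x\ \&\ x^\top M_ex\ge1)^*$ is UGpAS.*

In particular, the escape problem is undecidable for one quadratic inequality.

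Pre-attractivity permits runs that end at the boundary of the domain, and the system in iii) relies on this. A second mode removes that reliance.

**Corollary 8 (Runs that continue forever).** *Every run of*

$$\big(x'=A_2x\ \&\ x^\top M_ex\ge1\ \ \cup\ \ x'=-x\ \&\ x^\top M_ex\le1\big)^*$$

*can be continued for all time. This system is UGpAS iff $e\notin\mathcal H$.*

## 5 Decidable Stability Specifications

This section shows that undecidability needs both a nontrivial Jordan block and two incommensurate frequencies.

Let $\omega_1,\dots,\omega_d$ be a basis of the additive group generated by the frequencies of $A$. If all eigenvalues are real, take $d=1$ and $\omega_1=1$. The Jordan decomposition gives a computable factorization into commuting real matrices,

$$e^{At}=E(t)R(\omega t).$$

For $\theta\in\mathbb T^d$, the matrix $R(\theta)$ acts as $e^{\mathrm ik\cdot\theta}$ on each generalized eigenspace with frequency $k\cdot\omega$. The entries of $E(t)$ are linear combinations of terms $t^je^{\rho t}$, with real algebraic coefficients and exponents. Only $j=0$ occurs if $A$ is diagonalizable.

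View $\mathbb T^d$ as a product of unit circles in $\mathbb R^{2d}$. The *obstacle* for a state $x$ at time $t$, and its limit, are

$$O_x(t)=\{\theta:E(t)R(\theta)x\notin Q\},\qquad O_x(\infty)=\{\theta:\operatorname{dist}(\theta,O_x(t))\to0\text{ as }t\to\infty\}.$$

The solution from $R(\theta)x$ is outside $Q$ at time $t$ exactly when $\theta+\omega t\in O_x(t)$. A limit obstacle of codimension at most one cannot be avoided. A smaller one can be avoided if the obstacles approach it exponentially fast. Below, $\dim\emptyset=-1$.

**Lemma 9 (Dimension criterion).** *Suppose $A$ is diagonalizable or has commensurate frequencies, and $Q$ is semialgebraic. The solution from $R(\theta)x$ is trapped in $Q$ for some $\theta$ iff $\dim O_x(\infty)\le d-2$. The set of such $x$ is semialgebraic and computable.*

**Theorem 10 (Decidability).** *For rational $A$ and closed semialgebraic $Q$, UGpAS of $\alpha_{A,Q}$ is decidable in each of these cases:*

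*i) $A$ is diagonalizable over $\mathbb C$;*

*ii) the frequencies of $A$ are commensurate;*

*iii) $Q$ is a cone, that is, invariant under positive scaling.*

*In cases i) and ii), the escape problem is decidable for every semialgebraic $Q$.*

By iii), replacing $x^\top Mx\ge1$ with $x^\top Mx\ge0$ makes UGpAS decidable for every rational $A$.

## 6 Related Work

*Stability Verification.* The model and specification come from Tan, Mitsch, and Platzer [17], who adopt pre-asymptotic stability from Goebel, Sanfelice, and Teel [7]. Incompleteness of dL as a whole is due to Platzer [13], who defines the natural numbers with an oscillator. Corollary 6 locates incompleteness in the stability specification of a single linear mode.

*Undecidability of Stability.* Korda [10] proves Lyapunov stability undecidable for polynomial vector fields. Shevchenko, Liu, and Liu prove undecidability of global asymptotic stability for homogeneous cubic fields [15], and of uniform stability under arbitrary switching among three linear modes [16]. These reductions rely on nonlinear dynamics or on switching. In Theorems 5 and 7 the dynamics is one fixed linear flow, and only the domain depends on the input.

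*Linear Dynamical Systems.* The closest positive result is that of Ouaknine, Sousa-Pinto, and Worrell [11], who decide the continuous escape problem for convex polyhedra. Theorem 7 rules out its extension to one quadratic inequality. In discrete time, escape is decidable for compact semialgebraic sets [5], and for polynomial guards under an additional hypothesis [19]. Karimov et al. [9] encode Diophantine equations in repeated visits to a target from a prescribed initial set. No initial set is available here.

Chonev, Ouaknine, and Worrell [4] use products of clocks and oscillators to detect good rational approximations. They show that deciding recurrent reachability would settle open questions in Diophantine approximation. The gate polynomial builds on that idea. The factorization in Section 5 and its use with o-minimality follow earlier work, for example [1].

*Number Theory.* Encoding integers with the sine function goes back to Richardson [14]. Lemma 3 uses units to rescale an inhomogeneous quadratic form, as in Barnes and Swinnerton-Dyer [2]. Its argument about nearly integral recurrence sequences is classical in the theory of Pisot numbers [12].

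## 7 Conclusion

This paper shows that evolution domains alone prevent complete verification of switched system stability. For one linear mode with a closed semialgebraic domain, undecidability requires a nontrivial Jordan block and two incommensurate frequencies, and a fixed matrix with one block of size two and frequencies $1,\sqrt2$ attains it. The results leave open the least undecidable dimension, the case of finite unions of polyhedra, and the discrete-time analogue.

## A Proofs

Notation introduced inside a proof is local to that proof.

### Proof of Lemma 2

Pre-attractivity implies (a). A solution violating (b), shifted and reversed, gives runs of every duration that start in one bounded set and end at one nonzero state. This also contradicts pre-attractivity. Conversely, assume (a) and (b).

*Stability.* If stability fails, there are $\varepsilon>0$ and runs $x_k$ with $x_k(0)\to0$ that first reach norm $\varepsilon$ at times $T_k$. Growth is at most exponential, so $T_k\to\infty$. Pass to a subsequence with $x_k(T_k)\to x_*$. For each $t\ge0$, the state

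$$e^{-At}x_*=\lim_k x_k(T_k-t)$$

lies in $Q$ and has norm at most $\varepsilon$. Since $\|x_*\|=\varepsilon$, this contradicts (b).

*Pre-attractivity.* Given $\varepsilon,\delta$, let $\delta'$ be the radius that stability provides for $\varepsilon$. By (a), each $x$ has a time $t\ge0$ with $e^{At}x\notin Q$ or $\|e^{At}x\|<\delta'$. Both conditions are open in $x$. By compactness, these times can be chosen below one bound $T>0$ for all $\|x\|\le\delta$. A run from this ball that lasts until time $T$ has therefore entered the $\delta'$-ball, and it stays in the $\varepsilon$-ball afterwards. ∎

### Proof of Lemma 3

Let $\tau>0$. If $|w|\ge16p^2$, then $G\ge1+\tau^6s^2$. Otherwise, all factors multiplying $\tau^3$ are bounded. This proves iii).

*Part i).* It remains to consider $|w|<16\pi^2$, so that $u=O(1/\tau)$. Write

$$\tau=\pi n+\theta_0,\qquad\sqrt2\,\tau=\pi m+\theta_1,$$

with $m,n\in\mathbb Z$ and $|\theta_0|,|\theta_1|\le\pi/2$. Since $a,b\in\mathbb Z$, we have $\theta_0=O(|s|)$ and $\theta_1=O(1/\tau)$. Hence

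$$w=\pm2\sqrt2\,\tau\theta_1+O(\tau^{-2}),\qquad \pi^2(m^2-2n^2)=-2\sqrt2\,\tau\theta_1+\theta_1^2+4\tau\theta_0-2\theta_0^2.$$

Thus $\operatorname{dist}(w,\pi^2\mathbb Z)=O(\tau|s|+\tau^{-2})$. The multiple $j\pi^2$ nearest to $w$ has $|j|\le16$, so it occurs in the product. It follows that

$$G\ge1+\tau^6s^2-O(\tau^5s^2+\tau^{-1})\ge\tfrac12$$

for large $\tau$.

*Part ii): values at the zeros of $s$.* For integers $m,n$, put

$$X=m-b,\quad Y=n-a,\quad\zeta=X+\sqrt2\,Y,\quad\tilde\zeta=X-\sqrt2\,Y,\quad N=\zeta\tilde\zeta=X^2-2Y^2.$$

The time $\tau=\pi Y=\pi(\zeta-\tilde\zeta)/(2\sqrt2)$ is a zero of $s$. At that time $\sqrt2\,\tau+\pi b=\pi m-\pi\tilde\zeta$, so

$$w=\pm\pi(\zeta-\tilde\zeta)\sin(\pi\tilde\zeta).\tag{2}$$

*Three zeros at each scale.* Let $\eta=1+\sqrt2$ and write $\eta^k=f_k+\sqrt2\,g_k$ with integers $f_k,g_k$. Then $f_k-\sqrt2\,g_k=(-1/\eta)^k$. The lattice

$$\Lambda=\{(m+\sqrt2\,n,\ m-\sqrt2\,n):m,n\in\mathbb Z\}$$

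is mapped onto itself by $\operatorname{diag}(\eta,-1/\eta)$. Rounding real $m,n$ to integers shows that every point of $\mathbb R^2$ is within $(1+\sqrt2)/2<\frac54$ of a point of $\Lambda$ in both coordinates. Applying the $k$-th power of the diagonal map changes these bounds to $\frac54\eta^k$ and $\frac54\eta^{-k}$. So for each $k$ there is a pair $(m,n)$ with

$$|\zeta-4\eta^k|\le\tfrac54\eta^k,\qquad|\tilde\zeta|\le\tfrac54\eta^{-k}.$$

The three pairs $(m+jf_k,\ n+jg_k)$, for $j=-1,0,1$, then satisfy

$$\tfrac74\eta^k\le\zeta\le\tfrac{25}4\eta^k,\qquad|\tilde\zeta|\le\tfrac94\eta^{-k}.$$

Let $N_j$ be their values of $N$, so $|N_j|\le225/16$. The corresponding zeros of $s$ have $\tau\asymp\eta^k$, and (2) gives

$$w=\pm\pi^2N_j+O(\eta^{-2k}).$$

For large $k$ this implies $|w|<140$. Since $16p^2\ge144$, we get $256p^4-w^2\ge1$. All factors $|w-lp^2|$, $|l|\le16$, other than the smallest are at least $p^2/2>1$. Therefore $G\ge0$ implies $\operatorname{dist}(w,p^2\mathbb Z)\le\tau^{-3/2}$. With $\lambda=\pi^2/p^2$, this gives

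$$\operatorname{dist}(\lambda N_j,\mathbb Z)=o(\eta^{-k})\qquad(j=-1,0,1).\tag{3}$$

*The constant.* With $X,Y$ taken at the middle pair,

$$N_j=N_0+2j(Xf_k-2Yg_k)+j^2(-1)^k.$$

Thus $N_1-2N_0+N_{-1}=2(-1)^k$, and (3) forces $2\lambda\in\mathbb Z$. Since $p\in[3,4]$ gives $1<2\lambda<3$, we obtain $\lambda=1$ and $p=\pi$.

*The phases.* Put $\ell_k=2bf_k-4ag_k$. Then $N_1-N_0\equiv-\ell_k$ modulo $\mathbb Z$. By (3), $\ell_k$ is an integer plus an error $\epsilon_k=o(\eta^{-k})$.

The sequence satisfies $\ell_{k+2}=2\ell_{k+1}+\ell_k$. Hence $\epsilon_{k+2}-2\epsilon_{k+1}-\epsilon_k$ is an integer tending to zero, and so it is eventually zero. For large $k$, therefore,

$$\epsilon_k=C_1\eta^k+C_2(-1/\eta)^k.$$

The bound $o(\eta^{-k})$ forces $C_1=C_2=0$. So $\ell_k$ is eventually integral. Running the recurrence backwards shows that $\ell_0=2b$ and $\ell_1=2b-4a$ are integers.

Write $b=b'/2$ and $a=a'/4$ with $a',b'\in\mathbb Z$. Expanding $N_0$ gives

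$$N_0\equiv b^2-2a^2=(2b'^2-a'^2)/8\pmod{\mathbb Z}.$$

By (3), $8$ divides $2b'^2-a'^2$. Thus $a'=2a''$ is even, and $4$ divides $b'^2-2a''^2$. This makes $b'$ even and then $a''$ even. Hence $a,b\in\mathbb Z$. ∎

### Proof of Lemma 4

Take a trapped solution. By (S1), there are real $a_i,b_i$ with

$$s_i=\sin(\tau_i+\pi a_i),\qquad c_i=\cos(\tau_i+\pi a_i),\qquad u_i=\sqrt2\sin(\sqrt2\,\tau_i+\pi b_i).$$

By (S4) and Lemma 3 ii), $p=\pi$ and $a_i\in\mathbb Z$. Hence $c_0c_i+s_0s_i=\pm\cos(\tau_i-\tau_0)$. Now (S2) says $\cos(2^{i-1}(\tau_i-\tau_0))=0$, which means $n_i\in\mathbb Z$. By (S3), $e\in\mathcal H$.

Conversely, let $n\in\mathbb N^9$ solve $P(e,n)=0$. Take $y_0=1$, $p=\pi$, all $a_i=b_i=0$, and

$$\tau_0=t,\qquad\tau_i=t+\pi(2n_i+1)/2^i.$$

Then (S1)–(S3) hold at all times. By Lemma 3 i), every $G_i\ge\frac12$ at all large times. ∎

### Proof of Theorem 5

The set $Q_e$ is bounded because $\|x\|^2\le x_0$ implies $\|x\|\le1$. A limit point with $x_0>0$ lies in $Q_e$ because $S_e$ is closed. A limit point with $x_0=0$ is the origin. So $Q_e$ is compact, and its defining formula is computable from $e$.

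Suppose $e\notin\mathcal H$. Along $x'=A_1x$ we have $x_0'=x_0$, so only the zero solution is trapped in $Q_e$. If a nonzero solution of $x'=-A_1x$ were trapped, then $x/x_0$ would solve $y'=By$ and be trapped in $S_e$. Lemma 4 excludes this, so Lemma 2 gives UGpAS.

Suppose $e\in\mathcal H$, and choose a solution with $y(t)\in S_e$ for all $t\ge0$. It grows at most linearly. For small $\kappa>0$, the function

$$x(t)=\kappa e^{t}y(-t),\qquad t\le0,$$

therefore solves $x'=A_1x$ within $Q_e$ and tends to $0$ as $t\to-\infty$. Its segments are arbitrarily long runs from arbitrarily small states to the fixed state $x(0)\ne0$. They refute both stability and pre-attractivity. ∎

### Proof of Corollary 6

The indices $e$ with a provable specification form a recursively enumerable set. By soundness and Theorem 5, this set lies in the complement of $\mathcal H$. That complement is not recursively enumerable, so the difference is infinite. ∎

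### Proof of Theorem 7

*Reduction to one polynomial.* Add ten constant variables $h_0,\dots,h_9$ to $y'=By$, keeping the same notation for the system. Replace the inequalities in (S1) and (S3) by

$$(p-3)(4-p)=h_0^2,\qquad 2pn_i=h_i^2.$$

Clear denominators by powers of $2p$. Let $C$ be the sum of the squared residuals of all resulting equations in (S1)–(S3). It is a conserved integer polynomial. Fix $L>\deg\prod_iG_i$ and put

$$F=\prod_{i=0}^9G_i-\tau_0^LC.$$

If $e\in\mathcal H$, the solution constructed in Lemma 4, with suitable $h_i$, has $y_0=1$ and $F\ge2^{-10}$ eventually.

Conversely, suppose a solution with $y_0=1$ has $F>0$ eventually. All coordinates are $O(t)$ and $\tau_0=t+O(1)$, so $C=0$. Thus (S1)–(S3) hold. Write $s_i=\sin(t+\varphi_i)$. By (S2), $\varphi_i-\varphi_0$ is an odd multiple of $\pi/2^i$ for $i\ge1$, so the ten phases are distinct modulo $\pi$.

At the zeros of $s_i$, each $|s_j|$ with $j\ne i$ is therefore a positive constant. Lemma 3 iii) gives $G_j>0$ at all large such zeros, and hence $G_i>0$ there too. This is all that Lemma 3 ii) needs, so the proof of Lemma 4 gives $e\in\mathcal H$.

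Fix an even integer $D$ that exceeds $\deg F$ for all $e$. Homogenize $F$ with $y_0$ to obtain a form $\hat F=\sum_\mu F_\mu\,\mu$ of degree $D$, where $\mu$ ranges over monomials. It equals $F$ when $y_0=1$ and vanishes when $y_0=0$.

*The linear system.* Differentiation along $y'=By$ acts by an integer matrix on the polynomials of degree at most $D$. Let $\chi$ be its characteristic polynomial. Its roots lie in $\mathrm i(\mathbb Z+\sqrt2\,\mathbb Z)$. The complex solution space $V$ of $\chi(d/dt)f=0$ contains $\mu(y(t))$ for every monomial of degree $|\mu|\le D$ and every solution $y$. Fix an integer $\Omega$ greater than four times the modulus of every root.

List the monomials of degrees $2,\dots,D$ as $\mu_1,\dots,\mu_J$. Factor each as $\mu_j=a_jb_j$, where $a_j$ is a variable. Set

$$\gamma_0=-1+\mathrm i\Omega,\qquad\gamma_j=\mathrm i\,3^j\Omega\quad(1\le j\le J),\qquad\gamma_{J+1}=0.$$

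Consider the following independently chosen functions of time:

- a real solution $z$ of $z'=(B-I)z$, whose coordinates $z_a$ are indexed by the variables $a$;
- real functions $z_{\mu_j}\in e^{-|\mu_j|t}V$ for $1\le j\le J$;
- functions $m_j\in\mathbb Ce^{\gamma_jt}$ for $0\le j\le J$, and a real constant $m_{J+1}=\kappa$;
- functions $\tilde m_j\in\mathbb Ce^{(2\gamma_{j-1}-\gamma_j)t}$ for $1\le j\le J+1$;
- functions $w_j\in e^{(\gamma_j-1)t}V$ for $1\le j\le J$, and $w_0\in e^{(\gamma_0-D)t}V$.

The space $e^{\gamma t}V$ is realized by adding $\gamma I$ to the companion matrix of $\chi$. All shifts above are Gaussian integers. After separating real and imaginary parts, these functions are coordinates of the general solution of one system $x'=A_0x$. The matrix $A_0$ is integral, is independent of $e$, and has frequencies in $\mathbb Z+\sqrt2\,\mathbb Z$.

*The quadratic form.* Define the following *errors*, each with an associated shift $\gamma$:

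| Error | Range | Shift $\gamma$ |
|---|---|---|
| $m_j\tilde m_j-m_{j-1}^2$ | $1\le j\le J+1$ | $2\gamma_{j-1}$ |
| $\kappa w_j-m_jz_{a_j}$ | $1\le j\le J$ | $\gamma_j-1$ |
| $z_{b_j}w_j-m_jz_{\mu_j}$ | $1\le j\le J$ | $\gamma_j-\lvert\mu_j\rvert$ |
| $\kappa w_0-m_0\sum_\mu F_\mu z_\mu$ | | $\gamma_0-D$ |

Let $q$ be $\operatorname{Re}(\overline{m_0}\,w_0)$ plus the real parts of all errors. It is a quadratic form in $x$ with integer coefficients.

Each error is $e^{\gamma t}$ times an exponential polynomial whose exponents are imaginary and of modulus less than $\Omega/2$. The listed shifts are pairwise distinct. Their imaginary parts are positive multiples of $\Omega$, and their real parts are at least $-D-1$. Different errors therefore have disjoint sets of exponents, all in the open upper half-plane.

*Positivity forces the intended values.* Suppose $q>0$ eventually. If some error is not identically zero, the sum of the real parts of the errors has the form

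$$t^ke^{\rho t}\big(h(t)+o(1)\big),\qquad\rho\ge-D-1,$$

where $h$ is a nonzero real trigonometric sum without constant term. Being almost periodic with mean zero, $h$ falls below a fixed negative number at arbitrarily large times. The term $\operatorname{Re}(\overline{m_0}\,w_0)$ is bounded by a polynomial times $e^{-(D+2)t}$, so it cannot compensate. Hence all errors vanish identically.

Now $q=\operatorname{Re}(\overline{m_0}\,w_0)$ is eventually positive, so $m_0\ne0$. The first row of the table gives $m_1,\dots,m_J,\kappa\ne0$. The next two rows give $z_{\mu_j}=z_{a_j}z_{b_j}/\kappa$, and by induction $z_\mu=\mu(z)/\kappa^{|\mu|-1}$. Write $z=e^{-t}y$, so that $y'=By$. The last row gives

$$q=|m_0(0)|^2\,\kappa^{-D}\,e^{-(D+2)t}\,\hat F(y(t)).\tag{4}$$

Since $D$ is even, $\hat F(y)>0$ eventually. Thus $y_0\ne0$ and $F(y/y_0)>0$ eventually, which implies $e\in\mathcal H$.

Conversely, let $e\in\mathcal H$ and choose $y$ with $y_0=1$ and $F(y)\ge2^{-10}$ eventually. Take $z=e^{-t}y$, $z_\mu=\mu(z)$, $\kappa=1$, and $m_j=e^{\gamma_jt}$. Define $\tilde m_j$ and $w_j$ so that all errors vanish. These functions lie in the required spaces, and (4) holds with $m_0(0)=1$.

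*Conclusion.* Put $A_2=A_0+(D/2+1)I$, which multiplies $q$ along solutions by $e^{(D+2)t}$. Define $M_e$ by $x^\top M_ex=2q(x)$. A solution trapped in $x^\top M_ex\ge1$ has $q>0$ eventually, so $e\in\mathcal H$. If $e\in\mathcal H$, the solution just constructed, multiplied by $2^5e^{(D/2+1)t}$, is trapped. This proves that i) and ii) are equivalent.

The domain misses a neighborhood of the origin. So a trapped solution refutes pre-attractivity, and stability always holds. If no solution is trapped, every solution visits the open complement of the domain. By compactness, runs from $\|x\|\le\delta$ then have duration below some $T(\delta)$, which gives pre-attractivity. So ii) and iii) are equivalent. ∎

### Proof of Corollary 8

From a state with $x^\top M_ex\le1$, the second mode can run forever. From any other state, the first mode either runs forever or reaches $x^\top M_ex=1$. So every run can be continued for all time.

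If $e\in\mathcal H$, the trapped solution from Theorem 7 refutes pre-attractivity.

Suppose $e\notin\mathcal H$. After any positive time in the second mode, $x^\top M_ex<1$ holds forever and the first mode is disabled. A run from $\|x\|\le\delta$ thus follows the first mode for at most $T(\delta)$ and then only the second. Hence

$$\|x(t)\|\le\delta\,e^{(\|A_2\|+1)T(\delta)}e^{-t},$$

which gives pre-attractivity. Near the origin only the second mode is enabled, which gives stability. ∎

### Proof of Lemma 9

*Computing the limit obstacle.* Let $\Phi(z,E)$ be a formula of real arithmetic. Eliminate its quantifiers and substitute $E=E(t)$. Each polynomial becomes a finite sum $\sum c_{j,\rho}(z)t^je^{\rho t}$, whose eventual sign is that of its leading nonzero coefficient. So for each $z$ the truth value of $\Phi(z,E(t))$ is eventually constant. Moreover, the set of $z$ for which it is eventually true is semialgebraic and computable.

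Apply this to the formula $\operatorname{dist}(\theta,O_x(t))<r$, and then quantify over all $r>0$. This shows that $O_x(\infty)$ is a computable semialgebraic family. The condition $\dim O_x(\infty)\le d-2$ is therefore semialgebraic and computable as well.

Fix $x$ and drop it from the notation. By eventual constancy, the functions

$$\delta_t(\theta)=\min\{1,\operatorname{dist}(\theta,O(t))\}$$

converge pointwise. They are $1$-Lipschitz on a compact set, so they converge uniformly. In particular, any limit of points $\theta_k\in O(t_k)$ with $t_k\to\infty$ lies in $O(\infty)$.

*Large obstacles cannot be avoided.* Suppose $\dim O(\infty)\ge d-1$. Choose a smooth semialgebraic cell $\Sigma\subseteq O(\infty)$ of dimension $d-1$. Some nonzero trigonometric polynomial vanishes on $\Sigma$.

If $\omega$ were everywhere tangent to $\Sigma$, then $\Sigma$ would contain an orbit segment. The polynomial would vanish on that whole orbit by analyticity, and on $\mathbb T^d$ by density. So, after shrinking $\Sigma$, the direction $\omega$ is transverse to it.

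By definable choice in the real exponential field, there is a definable function $g(\xi,t)\in O(t)$, for $\xi\in\Sigma$ and large $t$, with

$$\|g(\xi,t)-\xi\|\le\delta_t(\xi)+1/t.$$

The right side tends to zero uniformly. By cell decomposition, after shrinking $\Sigma$ again, $g$ is continuous on $\Sigma\times[t_0,\infty)$ for some $t_0$.

Use local coordinates $(\xi,\sigma)\mapsto\xi+\omega\sigma$, with $|\sigma|<2\sigma_0$ and with $\Sigma$ identified with the ball $\|\xi\|<2$ in $\mathbb R^{d-1}$. For $\|\xi\|\le1$, the point $g(\xi,t)$ has coordinates $(\xi+g_1(\xi,t),\ g_2(\xi,t))$, where $g_1,g_2$ are continuous and tend to zero uniformly.

Fix any $\theta$. By density, there are arbitrarily large $T$ for which $\theta+\omega T$ has coordinates $(\xi_T,0)$ with $\|\xi_T\|\le\frac12$. For large such $T$, the continuous map

$$(\xi,\sigma)\mapsto\big(\xi_T-g_1(\xi,T+\sigma),\ g_2(\xi,T+\sigma)\big)$$

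sends $\{\|\xi\|\le1,\ |\sigma|\le\sigma_0\}$ into itself. By Brouwer's theorem it has a fixed point, at which

$$\theta+\omega(T+\sigma)=g(\xi,T+\sigma)\in O(T+\sigma).$$

So the solution from $R(\theta)x$ is not trapped.

*Small obstacles can be avoided.* Suppose $\dim O(\infty)\le d-2$. If $O(\infty)$ is empty, compactness shows that $O(t)$ is eventually empty, and every $\theta$ works. This covers $d=1$. In the remaining case, $A$ is diagonalizable and

$$h(t)=\sup_{\theta\in O(t)}\operatorname{dist}(\theta,O(\infty))\longrightarrow0.$$

The number $h(t)$ is a semialgebraic function of $E(t)$. It is therefore a root of one of finitely many polynomials $\sum_jc_j(t)h^j$, chosen so that its coefficients do not all vanish at $t$. Each $c_j$ is a linear combination of real exponentials, so it is identically zero or satisfies $|c_j(t)|\asymp e^{\rho_jt}$.

If $h(t)>0$, the two largest terms of this vanishing sum agree in absolute value up to a bounded factor. Thus $h(t)$ is within a bounded factor of $e^{\rho t}$ for one of finitely many numbers $\rho$. Since $h(t)\to0$, only negative $\rho$ occur at large times. Hence $h(t)=O(e^{-\kappa t})$ for some $\kappa>0$.

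For a large integer $N$, put $r=e^{-\kappa N}$ and consider

$$Z_N=\{\theta:\theta+\omega t\in O(t)\text{ for some }t\in[N,N+1]\}.$$

The set $O(\infty)$ is covered by $O(r^{2-d})$ balls of radius $r$. Sweeping these along the flow for unit time covers $Z_N$ by $O(r^{1-d})$ balls of radius $O(r)$. So $Z_N$ has measure $O(e^{-\kappa N})$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many $Z_N$. For such $\theta$, the solution from $R(\theta)x$ is trapped. ∎

### Proof of Theorem 10

*Cases i) and ii).* By Lemma 9, a trapped solution exists iff a computable semialgebraic set is nonempty. This decides the escape problem.

The states $x$ with $e^{At}x\to0$ form a linear subspace, as do the states for which $e^{-At}x$ is bounded on $t\ge0$. Both subspaces are computable from the Jordan form and are invariant under every $R(\theta)$. Applying Lemma 9 to $A$ and $-A$ therefore turns conditions (a) and (b) of Lemma 2 into computable sentences of real arithmetic.

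*Case iii).* Let $W$ be the kernel of $\chi_0(A)$, where $\chi_0$ is the squarefree part of the characteristic polynomial of $A$. This is a rational invariant subspace on which $A$ is diagonalizable. By case i), it suffices to show that UGpAS holds iff it holds for the restriction to $W$ with domain $Q\cap W$. Restriction clearly preserves UGpAS.

Suppose UGpAS fails. Lemma 2 gives a nonzero solution of $x'=Ax$ of one of two kinds. Either it lies in $Q$ as $t\to+\infty$ without converging to $0$, or it lies in $Q$ and is bounded as $t\to-\infty$. In the respective limit, its leading term has the form

$$x(t)=|t|^ke^{\rho t}\big(R(\omega t)v+o(1)\big),$$

where $\rho\ge0$, $v\in W\setminus\{0\}$, and $e^{At}v=e^{\rho t}R(\omega t)v$.

Choose $t_j$ tending to the same infinite limit with $R(\omega t_j)\to I$. For every fixed $t$,

$$\frac{x(t_j+t)}{|t_j|^ke^{\rho t_j}}\longrightarrow e^{At}v.$$

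Since $Q$ is a closed cone, $e^{At}v$ lies in $Q\cap W$ for all $t$. It does not converge to $0$, because $\rho\ge0$. So the restriction to $W$ is not UGpAS. ∎
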